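# NONLINEAR RESCALING IN DEGENERATE DISCRETE MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract** The Nonlinear Rescaling (NR) method for discrete minimax is known to converge linearly under three assumptions: a rank condition, strict complementarity and a second order condition. We study its rate without them, for convex functions with locally Lipschitz gradients and a nonempty bounded solution set.

For the exponential, logarithmic and hyperbolic transformations and any fixed scaling parameter, the dual error after $s$ steps is $O(s^{-2})$. The multipliers converge linearly if and only if a strictly complementary pair exists. If there is no such pair and the strong second order condition holds, the primal error is asymptotic to $1/s$ times a nonzero vector given by a quadratic program. Most of these results extend to a wide class of transformations when the parameter is small.

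With scaling parameters proportional to the multipliers, none of the three assumptions is needed for a linear rate of the multipliers and the primal values. We find the exact order of the worst-case contraction ratio for the three transformations.

## 1. INTRODUCTION

We consider the discrete minimax problem

$$x^*\in X^*=\operatorname{Argmin}\{F(x)\mid x\in\mathbb R^n\},\qquad F(x)=\max_{1\le i\le m}f_i(x),\tag{1}$$

with smooth convex $f_i$. The NR method rescales the $f_i$ by a transformation $\psi$ with a parameter $\mu>0$, minimizes the resulting Lagrangian, and updates the multipliers.

The main theorem of [Polyak et al., 2001], Theorem 12.1, which builds on [Polyak, 1988], states that for small $\mu$ one step $\lambda\mapsto(\hat x,\hat\lambda)$ satisfies

$$\|\hat x-x^*\|\le c\mu\|\lambda-\lambda^*\|,\qquad\|\hat\lambda-\lambda^*\|\le c\mu\|\lambda-\lambda^*\|.\tag{2}$$

It assumes a rank condition, strict complementarity and a second order condition. These assumptions fail in simple cases. For the Chebyshev center of the vertices of a square the multipliers are not unique, and for a right triangle strict complementarity fails. That paper leaves for future work both convergence without these assumptions and the use of a vector of scaling parameters.

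For general convex programs, convergence of the multipliers and of primal averages was established in [Tseng and Bertsekas, 1993] and [Polyak and Teboulle, 1997]. The general estimates for the dual values are of order $1/s$, with linear rates for special classes such as linear programs (see [Iusem and Teboulle, 1995], [Teboulle, 1997]). For the quadratic augmented Lagrangian, the second order condition alone gives local linear convergence [Fernández and Solodov, 2012].

Scaling proportional to the multipliers appears in [Tseng and Bertsekas, 1993] and [Ben-Tal and Zibulevsky, 1997]. Fast rates for it were proved for linear programs [Auslender et al., 1999] and under the three standard assumptions [Polyak, 2002], [Griva and Polyak, 2006].

The closest recent work concerns Bregman methods. The contrast between linear and $1/s$ rates of entropic methods is analyzed in [Azizian et al., 2022] under local strong monotonicity, and in [Keith et al., 2026] for the obstacle problem. Linear convergence of the entropic gradient method is derived in [Chen and So, 2026] from strict complementarity, smoothness and a Łojasiewicz exponent $1/2$. These results do not cover the dual of (1), which may be nonsmooth and have many solutions.

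Our first result, Theorem 1, uses neither a rank nor a second order condition. It bounds the dual error by $O(s^{-2})$, and under strict complementarity it gives a Q-linear rate with ratio $O(\mu)$. In general $\mu$ must be small. For the exponential, logarithmic and hyperbolic transformations $\mu$ is arbitrary, and strict complementarity is also necessary for a linear rate.

Next we add a second order condition, but no rank condition. Under strict complementarity, Theorem 2 gives (2), with the distance to the multiplier set in place of the distance to $\lambda^*$. Without strict complementarity, Theorem 3 gives the limit of $s(x^s-x^*)$ and shows that the order $s^{-2}$ is exact.

Finally, Theorem 4 treats vector scaling, for transformations whose derivative grows at least linearly. It gives a dual estimate of type (2), uniformly over all positive multipliers and with all three assumptions removed. For the exponential transformation the ratio has order $\mu\ln(1/\mu)$ as $\mu\to0$, and this order is sharp.

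Section 2 contains the assumptions and a growth property of the dual function. Section 3 describes the method. Sections 4–6 contain the theorems, and Section 7 records their limitations.

## 2. PROBLEM FORMULATION AND BASIC ASSUMPTIONS

Throughout, the $f_i:\mathbb R^n\to\mathbb R$ are convex with locally Lipschitz gradients, and $X^*$ is nonempty and bounded. Let $F^*=\min F$ and $S_m=\{\lambda\in\mathbb R^m_+:\sum\lambda_i=1\}$. For $\lambda\in S_m$ define the Lagrangian and the dual error

$$L(x,\lambda)=\sum_i\lambda_if_i(x),\qquad\Delta(\lambda)=F^*-\inf_xL(x,\lambda)\in[0,\infty].$$

By the Karush-Kuhn-Tucker (KKT) conditions, for any $x^*\in X^*$ the dual solution set $\{\Delta=0\}$ is the nonempty polytope

$$\Lambda^*=\{\lambda\in S_m:\ \nabla_xL(x^*,\lambda)=0,\ \ \lambda_i=0\text{ if }f_i(x^*)<F^*\}.\tag{3}$$

Put $e(\lambda)=\operatorname{dist}(\lambda,\Lambda^*)$. We partition the indices into three sets:

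- $I_+$ contains those $i$ for which $\lambda_i>0$ for some $\lambda\in\Lambda^*$;
- $I_-$ contains those $i$ for which $f_i(x)<F^*$ for some $x\in X^*$;
- $I_0$ contains the rest.

By averaging, we fix $(x^*,\lambda^*)\in X^*\times\Lambda^*$ with $\lambda_i^*>0$ on $I_+$ and $f_i(x^*)<F^*$ on $I_-$. A strictly complementary pair exists exactly when $I_0=\emptyset$. We write $\sigma_0(\lambda)$ and $\sigma_-(\lambda)$ for the sums of $\lambda_i$ over $I_0$ and $I_-$, and put $\sigma=\sigma_0+\sigma_-$.

Only in Section 5 do we use the second order condition: $f_i\in C^2$ for all $i$, and

$$(\nabla^2_{xx}L(x^*,\lambda^*)y,y)>0\quad\text{for all }y\ne0\text{ with }(\nabla f_i(x^*),y)=0,\ i\in I_+.\tag{4}$$

For $I_0=\emptyset$ this is the condition of Theorem 12.1. For $I_0\neq\emptyset$ it is the strong second order condition. It holds whenever the Hessians $\nabla^2f_i(x^*)$ are positive definite, as in Chebyshev center problems.

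The next lemma replaces the usual regularity assumptions. Combining smoothness with polyhedrality is a familiar device in error bound theory (compare [Luo and Tseng, 1993], [Drusvyatskiy and Lewis, 2018]).

**Lemma 1** *There is $C$ such that for all $\lambda\in S_m$*

$$e(\lambda)\le C\big(\|\nabla_xL(x^*,\lambda)\|+\sigma_-(\lambda)\big),\tag{5}$$

$$e(\lambda)^2+\sigma_-(\lambda)\le C\Delta(\lambda).\tag{6}$$

*Proof.* The distance to the solution set of a consistent finite linear system is at most a constant times the residual [Hoffman, 1952]. Applied to (3), this gives (5).

The vectors $p=\nabla_xL(x^*,\lambda)$ are bounded. Hence the Lipschitz property of the gradients gives an $\alpha>0$, independent of $\lambda$, with $L(x^*-\alpha p,\lambda)\le L(x^*,\lambda)-\alpha\|p\|^2/2$. Thus

$$\Delta(\lambda)\ge\frac\alpha2\|p\|^2+\sum_{i\in I_-}\lambda_i\big(F^*-f_i(x^*)\big).$$

Together with (5) and $\sigma_-\le1$, this proves (6). ∎

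## 3. NONLINEAR RESCALING METHOD

Let $\Psi$ be the class of $C^2$ functions on an interval $(-\infty,\omega)$, $0<\omega\le\infty$, with the following properties.

**P1** $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$, $\psi''>0$.

**P2** $b=\sup_{u<0}|u|\psi'(u)<\infty$.

**P3** $\psi'(u)\to\infty$ as $u\uparrow\omega$.

P1 and P2 are the properties used in the proof of Theorem 12.1. Property P3 is necessary if (2) is to hold for every positive $\lambda$. Indeed, if $\psi'\le M$, then the update below gives $\hat\lambda\le M\lambda$, so (2) fails for small $\mu$ whenever $\lambda_i<\lambda_i^*/M$. The log-sigmoid transformation belongs to $\Psi$ after quadratic extrapolation on the right.

Put $\kappa=\psi''(0)$. Let $\Psi_0$ consist of those $\psi\in\Psi$ for which

$$\psi'(u)\ge\exp(\kappa u),\qquad1/\psi'(u)\ge1-\kappa u\qquad(u<\omega).\tag{7}$$

This is the conjugate form of a kernel class in [Teboulle, 1997]. It contains the exponential $\exp(u)-1$, the logarithmic $-\ln(1-u)$ and the hyperbolic $u/(1-u)$ transformations.

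Given a positive $\lambda\in S_m$ and parameters $\mu_i>0$, the NR step finds any minimizer $(\hat x,\hat t)$ of

$$\mathcal L(x,t)=t+\sum_i\mu_i\lambda_i\,\psi\big((f_i(x)-t)/\mu_i\big)\tag{8}$$

and sets

$$g_i=f_i(\hat x)-\hat t,\qquad u_i=g_i/\mu_i,\qquad\hat\lambda_i=\lambda_i\psi'(u_i).\tag{9}$$

The step from $\lambda^s$ produces $(x^{s+1},t^{s+1},\lambda^{s+1})$.

For $\mu_i\equiv\mu$ this is the step of Theorem 12.1 with the common shift $-\hat t$. For the exponential transformation, the shift amounts to dividing the updated multipliers by their sum.

**Lemma 2** *For $\psi\in\Psi$ the step is well defined, $\hat\lambda$ is a positive vector in $S_m$, and $\hat x$ minimizes $L(\cdot,\hat\lambda)$. Moreover,*

$$\Delta(\lambda)-\Delta(\hat\lambda)\ge\sum_i(\hat\lambda_i-\lambda_i)g_i,\tag{10}$$

$$\Delta(\hat\lambda)+\big[L(\hat x,\nu)-F^*\big]=\sum_i(\nu_i-\hat\lambda_i)g_i\qquad(\nu\in\Lambda^*).\tag{11}$$

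*Both terms on the left of (11) are nonnegative.*

*Proof.* Extend $\psi$ to a closed convex function on $\mathbb R$, infinite beyond $\omega$. The range of $\psi'$ is $(0,\infty)$. For any positive $\nu\in\mathbb R^m$, the tangents with slopes $\nu_i/\lambda_i$ therefore give

$$\mathcal L(x,t)\ge\Big(1-\sum\nu_i\Big)t+\sum\nu_if_i(x)-C(\nu).$$

Take for $\nu$ the $m$ vectors obtained by mixing a vertex of $S_m$ with its barycenter, with weights $1-\varepsilon$ and $\varepsilon$. We get

$$\mathcal L(x,t)\ge(1-\varepsilon)F(x)+\frac\varepsilon m\sum f_i(x)-C.$$

Since $X^*$ is bounded, $F$ grows at least linearly, and each $f_i$ has an affine minorant. For small $\varepsilon$ it follows that $x$ is bounded on level sets of $\mathcal L$. Taking $\sum\nu_i=1/2$ and $\sum\nu_i=2$ then bounds $t$. So a minimizer exists.

At a minimizer all $u_i<\omega$, since otherwise the right derivative in $t$ would be $-\infty$. Stationarity gives $\sum\hat\lambda_i=1$ and $\nabla_xL(\hat x,\hat\lambda)=0$. Hence $\Delta(\hat\lambda)=F^*-L(\hat x,\hat\lambda)$. This yields (11) and, since $\Delta(\lambda)\ge F^*-L(\hat x,\lambda)$, also (10). ∎

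## 4. CONVERGENCE OF THE NR METHOD

In this section and the next, $\mu_i\equiv\mu$.

**Theorem 1** *Let $\psi\in\Psi$ and let $\lambda^0\in S_m$ be positive. There are $c>0$ and $\mu_0\in(0,\infty]$, with $\mu_0=\infty$ if $\psi\in\Psi_0$, such that the following statements hold for every fixed $0<\mu<\mu_0$.*

1. *The sequence $\lambda^s$ converges to some $\bar\lambda\in\Lambda^*$ with support $I_+$, and*
$$\Delta(\lambda^s)+e(\lambda^s)^2\le\frac{c(\mu+\mu^2)}{s^2}\qquad(s\ge1).$$

2. *If $I_0=\emptyset$, then*
$$\Delta(\lambda^{s+1})\le\frac{c\mu}{1+c\mu}\,\Delta(\lambda^s),$$
*and $\lambda^s\to\bar\lambda$ R-linearly. If also $X^*=\{x^*\}$, then $x^s\to x^*$, and $F(x^s)\to F^*$ R-linearly.*

3. *If $I_0\ne\emptyset$ and $\psi\in\Psi_0$, then $e(\lambda^s)^{1/s}\to1$, so the multipliers do not converge linearly.*

We first analyze one step. For $0<\delta\le1$ let

$$S(\delta)=\{\lambda\in S_m:\ \lambda>0,\ \lambda_i\ge\delta\text{ for }i\in I_+\}.$$

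Put $u_+=(u_i)_{i\in I_+}$ and

$$W=\sum_i\lambda_i(\psi'(u_i)-1)u_i.$$

Every term of $W$ is nonnegative, and (10) reads

$$\mu W\le\Delta(\lambda)-\Delta(\hat\lambda).\tag{12}$$

In this section $C$ denotes constants that depend only on the problem, $\psi$ and $\delta$.

**Lemma 3** *Let $\lambda\in S(\delta)$ and $\mu>0$. The $u_i$, $i\in I_+$, lie in a compact subinterval of $(-\infty,\omega)$ that is independent of $\lambda$ and $\mu$. Moreover,*

$$\Delta(\hat\lambda)\le C\mu,\qquad\|u_+\|+\|\hat\lambda-\lambda\|\le C\sqrt W,\tag{13}$$

$$\Delta(\hat\lambda)^{3/2}\le C\mu^2W,\qquad\text{and}\qquad\Delta(\hat\lambda)\le C\mu^2W\ \text{ if }I_0=\emptyset,\tag{14}$$

$$|\hat t-F^*|+\max_{i\in I_+}|f_i(\hat x)-F^*|\le C\mu\big(\|u_+\|+\sigma(\lambda)\big).\tag{15}$$

*Proof.* By P2, $-\hat\lambda_iu_i\le b\lambda_i$ for all $i$. So (11) gives

$$0\le\Delta(\hat\lambda)/\mu\le\sum_{i\in I_+}\lambda_i^*u_i+b.$$

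For $i\in I_+$ we have $\psi'(u_i)\le1/\delta$, that is, $u_i\le\bar u=(\psi')^{-1}(1/\delta)$. It follows that $u_i\ge-(b+\bar u)/\lambda_i^*$ and $\Delta(\hat\lambda)\le(b+\bar u)\mu$. On the resulting interval $\psi''$ has a positive lower bound, so

$$\|u_+\|^2\le C\sum_{i\in I_+}(\hat\lambda_i-\lambda_i)u_i\le CW.\tag{16}$$

Treating $-1\le u<0$ and $u<-1$ separately, we get from P1 and P2

$$(1-\psi'(u))^2+\psi'(u)u^2\le C(\psi'(u)-1)u\qquad(u<0).\tag{17}$$

Since $\lambda,\hat\lambda\in S_m$, the Cauchy-Schwarz inequality and (17) give

$$\|\hat\lambda-\lambda\|_1=2\sum_{u_i<0}\lambda_i(1-\psi'(u_i))\le C\sqrt W.$$

This completes (13).

Now use (11) with $\nu$ the projection of $\hat\lambda$ on $\Lambda^*$. By the Cauchy-Schwarz inequality, (16) and (17),

$$\frac{\Delta(\hat\lambda)}\mu\le e(\hat\lambda)\|u_+\|+\sum_{i\notin I_+,\ u_i<0}\hat\lambda_i|u_i|\le C\big(e(\hat\lambda)+\sigma(\hat\lambda)^{1/2}\big)\sqrt W.$$

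We have $\sigma\le\sqrt m\,e$ and $e\le\sqrt2$, so by (6) the last bracket is at most $C\Delta(\hat\lambda)^{1/4}$. If $I_0=\emptyset$, then $\sigma=\sigma_-$ and the bracket is at most $C\Delta(\hat\lambda)^{1/2}$. This proves (14).

Finally, (11) gives

$$0\le L(\hat x,\lambda^*)-F^*\le\mu\big(C\|u_+\|+b\sigma(\lambda)\big).$$

Since $\hat t=L(\hat x,\lambda^*)-\mu\sum\lambda_i^*u_i$ and $f_i(\hat x)=\hat t+\mu u_i$, we obtain (15). ∎

*Proof of Theorem 1.* Write $\Delta_s=\Delta(\lambda^s)$, and let $W_s$ belong to the step from $\lambda^s$. For $s\ge1$ the $\Delta_s$ are finite and nonincreasing.

*Step 1: a length estimate.* We adapt the Łojasiewicz length argument (see [Attouch and Bolte, 2009]), keeping track of $\mu$. Put $\Phi_s=\Delta_s^{1/4}+(\Delta_s/\mu)^{1/2}$. We claim that

$$\sqrt{W_s}\le C(\Phi_s-\Phi_{s+1})\qquad\text{if }s\ge1\text{ and }\lambda^s\in S(\delta).\tag{18}$$

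If $\Delta_{s+1}\le\Delta_s/2$, this follows from $W_s\le\Delta_s/\mu$. Otherwise (14) gives $0<\Delta_s^{3/4}\le C\mu\sqrt{W_s}$. Then by (12)

$$\Delta_s^{3/4}\sqrt{W_s}\le C(\Delta_s-\Delta_{s+1})\le4C\Delta_s^{3/4}\big(\Delta_s^{1/4}-\Delta_{s+1}^{1/4}\big),$$

which proves (18).

*Step 2: all iterates lie in one set $S(\delta)$, with $\delta$ independent of $\mu$.* For $\psi\in\Psi_0$ we use the classical entropy argument. By (7) and (11),

$$\sum\lambda_i^*\ln\frac{\hat\lambda_i}{\lambda_i}\ge\kappa\sum\lambda_i^*u_i\ge\kappa\sum\hat\lambda_iu_i\ge\sum\hat\lambda_i\Big(1-\frac1{\psi'(u_i)}\Big)=0.$$

So $\sum\lambda_i^*\ln\lambda_i^s$ is nondecreasing. Its terms are nonpositive, so each is bounded below by the initial sum. This proves the claim for every $\mu$.

For general $\psi\in\Psi$, two applications of Lemma 3 give a $\delta$, independent of $\mu$, with $\lambda^0,\lambda^1,\lambda^2\in S(2\delta)$. By (12)–(14), $\Delta_1\le C\mu$ and $\Delta_2\le C\mu^{4/3}$. If $\lambda^2,\dots,\lambda^s\in S(\delta)$, then (13) and (18) yield

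$$\|\lambda^{s+1}-\lambda^2\|\le C\Phi_2\le C(\mu^{1/3}+\mu^{1/6}).$$

Choose $\mu_0$ so that the right side is at most $\delta$ for $\mu<\mu_0$. The claim follows by induction.

*Step 3: statement 1.* By (13) and (18) the sequence $\lambda^s$ has finite length, so it converges. By (12) and (14),

$$\Delta_{s+1}+\frac{\Delta_{s+1}^{3/2}}{C\mu}\le\Delta_s.$$

Put $A=\max\{\Delta_1,36C^2\mu^2\}$. Since $s^{-2}-(s+1)^{-2}\le6(s+1)^{-3}$, induction gives $\Delta_s\le A/s^2$. Together with $\Delta_1\le C\mu$, (6) and Step 2, this proves statement 1. Also $W_s\to0$, so (13) and (15) give

$$t^s\to F^*,\qquad f_i(x^s)\to F^*\quad(i\in I_+).\tag{19}$$

*Step 4: statement 2.* If $I_0=\emptyset$, then (12) and (14) give $\Delta_{s+1}\le C\mu(\Delta_s-\Delta_{s+1})$, which is the stated ratio. Hence $W_s$ and $\sigma(\lambda^s)$ decay geometrically. By (13) and (15), the convergence of $\lambda^s$ and the convergence in (19) are R-linear.

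The convex function $F_+=\max_{i\in I_+}f_i$ coincides with $F$ near $x^*$. If $X^*=\{x^*\}$, then $x^*$ is the only minimizer of $F_+$, so (19) forces $x^s\to x^*$. Thus $F(x^s)=F_+(x^s)$ for large $s$.

*Step 5: statement 3.* Let $(\bar x^s,\bar t^s)$ be the average of $(x^j,t^j)$, $1\le j\le s$. Convexity and (7) give, for every $i$,

$$f_i(\bar x^s)-\bar t^s\le\frac{\mu}{\kappa s}\ln\frac{\lambda_i^s}{\lambda_i^0}.$$

Since $\bar t^s\to F^*$ and $\lambda_i^s\le1$, we get $F(\bar x^s)\to F^*$. So $\bar x^s$ is bounded and its cluster points lie in $X^*$. For $i\in I_0$ the function $f_i$ equals $F^*$ on $X^*$, and the left side tends to zero. Therefore $\liminf s^{-1}\ln\lambda_i^s\ge0$. It remains to note that $\lambda_i^s\le e(\lambda^s)\le\sqrt2$. ∎

## 5. RATE OF CONVERGENCE UNDER THE SECOND ORDER CONDITION

Now assume (4). We work in $\mathbb R^{n+1}$ with

$$z=(\hat x-x^*,\ \hat t-F^*),\qquad a_i=(\nabla f_i(x^*),-1),\qquad H(\lambda)=\operatorname{diag}\big(\nabla^2_{xx}L(x^*,\lambda),\,0\big).$$

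Let $T=\{\zeta:(a_i,\zeta)=0,\ i\in I_+\}$. Since $\sum\lambda_i^*a_i=(0,-1)$, the vectors of $T$ have last coordinate zero. We shall use three facts.

**(a)** If $\lambda\in S_m$ and $\lambda_i,\beta_i>0$ on $I_+$, then $H(\lambda)+\sum_{I_+}\beta_ia_ia_i^T$ is positive definite. This follows from (4), because convexity gives $H(\lambda)\succeq(\min_{I_+}\lambda_i)H(\lambda^*)\succeq0$.

**(b)** If the left side of (15) tends to zero, then $z\to0$. Indeed, $F_+\ge L(\cdot,\lambda^*)\ge F^*$. So if $x^*+y$ minimizes $F_+$, all $f_i$, $i\in I_+$, equal $F^*$ on $[x^*,x^*+y]$, and (4) gives $y=0$. Thus $x^*$ is the only minimizer of the convex function $F_+$, and every minimizing sequence converges to it.

**(c)** Expanding $\nabla_xL(\hat x,\hat\lambda)=0$ at $x^*$ gives, uniformly in $\hat\lambda\in S_m$ and $\nu\in\Lambda^*$,

$$H(\hat\lambda)z+\sum_i(\hat\lambda_i-\nu_i)a_i=o(\|z\|)\qquad(z\to0).\tag{20}$$

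We first show that (2) does not need the rank condition.

**Theorem 2** *Let $\psi\in\Psi$, let (4) hold, and let $I_0=\emptyset$. For every $\delta\in(0,1]$ there are $c,\mu_1>0$ such that for all $\lambda\in S(\delta)$ and $0<\mu<\mu_1$*

$$\|\hat x-x^*\|+e(\hat\lambda)\le c\mu\,e(\lambda),$$

*and $\mathcal L$ is strongly convex near $(\hat x,\hat t)$.*

*Proof.* The constants $C$ below are independent of $\lambda$ and of small $\mu$. By Lemma 3 and (b), $z\to0$ as $\mu\to0$, uniformly on $S(\delta)$. Also $\hat\lambda\in S(\delta')$ for a fixed $\delta'>0$.

For small $\mu$ and $i\in I_-$ we have $u_i\le-1/(C\mu)$. Hence P2 and (5) give

$$\hat\sigma:=\sigma_-(\hat\lambda)\le C\mu\,e(\lambda),\qquad e(\hat\lambda)\le C(\|z\|+\hat\sigma).\tag{21}$$

For $i\in I_+$ we have $(a_i,z)=\mu u_i+O(\|z\|^2)$. Multiply (20) by $z$, with $\nu$ the projection of $\hat\lambda$ on $\Lambda^*$:

$$(H(\hat\lambda)z,z)\le Ce(\hat\lambda)\big(\mu\|u_+\|+\|z\|^2\big)+C\hat\sigma\|z\|+o(\|z\|^2).$$

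Add $\sum_{I_+}(a_i,z)^2$ to both sides and use (a) and (21). With $\eta=\mu\|u_+\|+\hat\sigma$ we get $\|z\|^2\le C(\eta\|z\|+\eta^2)+o(\|z\|^2)$. Therefore

$$\|z\|+e(\hat\lambda)\le C\eta\le C\mu\big(\|u_+\|+e(\lambda)\big).\tag{22}$$

It remains to bound $u_+$. Let $\nu$ now be the projection of $\lambda$ on $\Lambda^*$. From $L(\hat x,\nu)\ge F^*$ and $L(\hat x,\hat\lambda)\le L(x^*,\hat\lambda)$ we obtain

$$\mu\sum_{I_+}(\nu_i-\hat\lambda_i)u_i\ge\sum_{I_-}\hat\lambda_i\big(g_i-f_i(x^*)+F^*\big)\ge-C\hat\sigma\|z\|.$$

Combining this with (16), (21) and (22) gives

$$\|u_+\|^2\le C\sum_{I_+}(\nu_i-\lambda_i)u_i+Ce(\lambda)\|z\|\le Ce(\lambda)\big(\|u_+\|+e(\lambda)\big).$$

So $\|u_+\|\le Ce(\lambda)$, and (22) is the required estimate.

Finally, as $\mu\to0$,

$$\nabla^2\mathcal L(\hat x,\hat t)\succeq H(\hat\lambda)+\sum_{I_+}\lambda_i\psi''(u_i)a_ia_i^T-o(1)I.$$

The right side is positive definite by (a) and Lemma 3. ∎

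When strict complementarity fails, the leading term of the error can be computed.

**Theorem 3** *Let (4) hold and let $I_0\ne\emptyset$. Take $\psi$, $\lambda^0$, $\mu$ and $\bar\lambda$ as in Theorem 1. The quadratic program*

$$\min\Big\{\tfrac12(\nabla^2_{xx}L(x^*,\bar\lambda)y,y)\ \Big|\ (\nabla f_i(x^*),y)=0,\ i\in I_+;\ \ (\nabla f_i(x^*),y)\le-1,\ i\in I_0\Big\}\tag{23}$$

*has a unique solution $y^*\ne0$ and a value $V^*>0$, and*

$$\lim_{s\to\infty}s(x^s-x^*)=\frac\mu\kappa\,y^*,\qquad\lim_{s\to\infty}s^2\Delta(\lambda^s)=\frac{\mu^2}{\kappa^2}\,V^*.$$

*Moreover, $s\,e(\lambda^s)$, $s\geq1$, stays between two positive constants.*

The proof reduces the degenerate multipliers to a perturbed Lotka-Volterra recursion. We treat that recursion first, by a Lyapunov argument of the kind used in stochastic approximation (see [Benaïm, 1999]).

**Lemma 4** *Let $Q$ be symmetric positive semidefinite and put $h_i(w)=1-(Qw)_i$. Let a bounded sequence of positive vectors satisfy*

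$$w_i^{s+1}=w_i^s\Big(1+\frac{h_i(w^s)+o(1)}s\Big).\tag{24}$$

*Then every cluster point $w$ satisfies $h_i(w)\le0$ and $w_ih_i(w)=0$ for all $i$.*

*Proof.* Put $\Pi(w)=\frac12(Qw,w)-\sum w_i$ and $\Gamma(w)=\sum w_ih_i(w)^2$. Then

$$\|w^{s+1}-w^s\|=O(1/s),\qquad\Pi(w^{s+1})-\Pi(w^s)=-\frac{\Gamma(w^s)+o(1)}s.$$

A point of $E=\{w\ge0:\Gamma(w)=0\}$ minimizes $\Pi$ on the coordinate subspace defined by its support. Two minimizers on the same subspace differ by a vector in $\ker Q$. Hence $\Pi$ and $h$ take finitely many values on $E$.

Suppose that $\Pi(w^s)$ does not converge. Choose a closed interval $J$ of positive length, strictly between its lower and upper limits and disjoint from $\Pi(E)$. By compactness, $\Gamma(w^s)$ is bounded away from zero when $\Pi(w^s)\in J$. So for large $s$ the sequence $\Pi(w^s)$ decreases while it is in $J$. Since its increments tend to zero, it cannot cross $J$ upward, which is a contradiction.

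Suppose next that $\Gamma(w^s)\ge2\gamma>0$ for infinitely many $s$. Then there is $\varepsilon>0$ such that $\Gamma(w^j)\ge\gamma$ for these $s$ and $s\le j\le(1+\varepsilon)s$. On each sufficiently late such interval $\Pi$ drops by a fixed amount, contrary to its convergence.

Thus all cluster points lie in $E$. The bounded sequence $h(w^s)$ has finitely many cluster points and vanishing increments, so it converges. If its limit had a positive component, (24) would make $w^s$ unbounded. ∎

*Proof of Theorem 3.* Here $\mu$ is fixed and $s\to\infty$. Put $k=\kappa/\mu$, $H=H(\bar\lambda)$ and $\theta_s=\sigma_0(\lambda^s)>0$. By Theorem 1, $\theta_s\to0$. By (19) and (b), $z^s=(x^s-x^*,t^s-F^*)\to0$. Hence

$$\lambda_i^{s+1}=\lambda_i^s\big(1+k(a_i,z^{s+1})+o(\|z^{s+1}\|)\big),\qquad i\in I_+\cup I_0.\tag{25}$$

In particular $\theta_{s+1}/\theta_s\to1$. For $i\in I_-$ the ratio $\lambda_i^{s+1}/\lambda_i^s$ has a limit below one. So $\sigma_-(\lambda^s)$ decays geometrically and is $o(\theta_s)$.

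*Step 1: the degenerate multipliers determine $z^s$ to first order.* Define

$$r^s=\sum_{I_+}(\lambda_i^s-\bar\lambda_i)a_i\in T^\perp,\qquad p^s=\sum_{I_0}\lambda_i^sa_i,\qquad B=k\sum_{I_+}\bar\lambda_ia_ia_i^T.$$

By (20),

$$Hz^s+r^s+p^s=o(\|z^s\|+\theta_s).\tag{26}$$

By (25), $r^{s+1}-r^s=Bz^{s+1}+o(\|z^{s+1}\|)$ and $p^{s+1}-p^s=o(\theta_s)$. The matrix $K=H+B$ is positive definite by (a). Subtracting two consecutive relations (26) gives

$$z^{s+1}=K^{-1}Hz^s+o(\|z^s\|+\|z^{s+1}\|+\theta_s).\tag{27}$$

In the inner product $(K\cdot,\cdot)$ the operator $K^{-1}H$ is self-adjoint, with spectrum in $[0,1]$. Its fixed space is $\ker B=T$. So it has norm $q<1$ on the $K$-orthogonal complement of $T$. Write $z^s=z_T^s+z_\perp^s$ for this decomposition.

Since $H$ is positive definite on $T$, we can define $G:\mathbb R^{n+1}\to T$ by $(HGp,\zeta)=(p,\zeta)$ for all $\zeta\in T$. The matrix $G$ is symmetric positive semidefinite, with kernel $T^\perp$.

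For $\zeta\in T$ we have $(Hz^s,\zeta)=(Hz_T^s,\zeta)$, so (26) gives

$$z_T^s=-Gp^s+o(\|z^s\|+\theta_s).$$

Thus $\|z^s\|=O(\|z_\perp^s\|+\theta_s)$. By (27), the numbers $\xi_s=\|z_\perp^s\|_K/\theta_s$ satisfy $\xi_{s+1}\le(q+o(1))\xi_s+o(1)$. Hence $\xi_s\to0$, and

$$z^s=-Gp^s+o(\theta_s).\tag{28}$$

*Step 2: the reduced recursion.* Let $v^s=(\lambda_i^s)_{i\in I_0}$ and $Q=\big((a_i,Ga_j)\big)_{i,j\in I_0}$. From (25) and (28),

$$v_i^{s+1}=v_i^s\big(1-k(Qv^s)_i+o(\theta_s)\big).\tag{29}$$

We claim that $(Qv,v)>0$ for every nonzero $v\ge0$. Otherwise $\sum_{I_0}v_ia_i\in T^\perp$, so $\sum_{I_0}v_ia_i+\sum_{I_+}\beta_ia_i=0$ for some $\beta$. Adding a small positive multiple of $(\beta,v)$ to $\lambda^*$ then gives a point of $\Lambda^*$ with a positive component in $I_0$. This contradicts the definition of $I_0$.

Summing (29) gives $\theta_{s+1}=\theta_s-k(Qv^s,v^s)+o(\theta_s^2)$. By the claim, $1/\theta_{s+1}-1/\theta_s$ eventually lies between two positive constants. Hence so does $s\theta_s$. Since $e(\lambda^s)\ge\theta_s/\sqrt m$, this and Theorem 1 prove the assertion about $e(\lambda^s)$.

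*Step 3: the limits.* The sequence $w^s=ksv^s$ is bounded and satisfies (24). For a cluster point $w$ put $\zeta=-G\sum_{I_0}w_ia_i\in T$. By Lemma 4 and the definition of $G$,

$$(a_i,\zeta)\le-1,\quad w_i\big((a_i,\zeta)+1\big)=0\quad(i\in I_0),\qquad H\zeta+\sum_{I_0}w_ia_i\in T^\perp.$$

Together with $w\ge0$, these are the KKT conditions of (23). The objective is strictly convex on $T$, so $\zeta=(y^*,0)$, where $y^*$ is the unique solution. Since $I_0\ne\emptyset$, we have $y^*\ne0$ and $V^*>0$. Now (28) gives $ksz^s\to(y^*,0)$.

Finally, Taylor expansion at the minimizer $x^s$ of $L(\cdot,\lambda^s)$ gives

$$\Delta(\lambda^s)=O(\sigma_-(\lambda^s))+L(x^*,\lambda^s)-L(x^s,\lambda^s)=\tfrac12(Hz^s,z^s)+o(s^{-2}).$$

This proves the second limit. ∎

## 6. NR METHOD WITH A VECTOR OF SCALING PARAMETERS

Theorem 3 shows that a single fixed parameter, however small, cannot compensate for the lack of strict complementarity. We now take $\mu_i=\mu\lambda_i$ at every step, the rule of [Tseng and Bertsekas, 1993]. We need one more property, which holds throughout $\Psi_0$.

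**P4** There is $a>0$ such that $\psi'(u)\ge1+au$ for $0\le u<\omega$.

Define

$$\beta(R)=\sup_{u\le-R}|u|\psi'(u),\qquad\rho(\mu)=\inf_{R\ge1}\Big(\mu R+\sqrt{\mu\beta(R)}\Big).$$

Always $\rho(\mu)\le\mu+\sqrt{b\mu}$. As $\mu\to0$ we have the following bounds.

| Transformation | Choice of $R$ | $\rho(\mu)$ |
|---|---|---|
| exponential | $\ln(1/\mu)$ | $O(\mu\ln(1/\mu))$ |
| hyperbolic | $\mu^{-1/3}$ | $O(\mu^{2/3})$ |
| logarithmic | $1$ | $O(\mu^{1/2})$ |

**Theorem 4** *Let $\psi\in\Psi$ satisfy P4, and let $\mu_i=\mu\lambda_i$. There is $c$, depending only on the problem and $\psi$, such that for every positive $\lambda\in S_m$ and every $\mu>0$*

$$e(\hat\lambda)\le c\rho(\mu)\,e(\lambda),\qquad F(\hat x)-F^*\le c\mu\,e(\lambda),\qquad\Delta(\hat\lambda)\le\frac{c\rho(\mu)^2}{\mu+c\rho(\mu)^2}\,\Delta(\lambda).\tag{30}$$

*For every fixed $\mu>0$ and every positive $\lambda^0\in S_m$, the multipliers converge R-linearly to a point of $\Lambda^*$, and $F(x^s)\to F^*$ R-linearly.*

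*Proof.* Put $\chi(u)=|\max\{u,-1\}|$. By P1 and P4 there is $\alpha>0$ with

$$(\psi'(u)-1)u\ge\alpha\chi(u)^2\qquad(u<\omega).\tag{31}$$

There are also $C,\alpha'>0$ such that

$$(p-\psi'(u))u\le C(p-1)^2-\alpha'\chi(u)^2\qquad(p\ge0,\ u<\omega).\tag{32}$$

Indeed, for $u\ge-1$ the left side is at most $(p-1)u-\alpha u^2\le(p-1)^2/(2\alpha)-\alpha u^2/2$. For $u<-1$ put $\eta=(1-\psi'(-1))/2$. If $p\ge1-\eta$, the left side is at most $-\eta$. If $p<1-\eta$, it is at most $b\le(b+\eta)\eta^{-2}(p-1)^2-\eta$.

Let $r_i=\lambda_i\chi(u_i)$ and $r=(\sum r_i^2)^{1/2}$. Recall that $g_i=\mu\lambda_iu_i$. Use (11) with $\nu$ the projection of $\lambda$ on $\Lambda^*$, and (32) with $p=\nu_i/\lambda_i$:

$$0\le\sum_i\lambda_i^2\Big(\frac{\nu_i}{\lambda_i}-\psi'(u_i)\Big)u_i\le Ce(\lambda)^2-\alpha'r^2.$$

From this, and from (10) and (31), we obtain

$$r\le Ce(\lambda),\qquad\alpha\mu r^2\le\Delta(\lambda)-\Delta(\hat\lambda).\tag{33}$$

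Next let $\nu$ be the projection of $\hat\lambda$, and fix $R\ge1$. If $u_i\ge-R$, then $|g_i|\le\mu Rr_i$. If $u_i<-R$, then

$$(\nu_i-\hat\lambda_i)g_i\le\hat\lambda_i|g_i|\le\mu\beta(R)r_i^2.$$

So (11) gives

$$\Delta(\hat\lambda)\le\mu Rr\,e(\hat\lambda)+\mu\beta(R)r^2.$$

By (6), $e(\hat\lambda)\le C\Delta(\hat\lambda)^{1/2}$. Solving the resulting quadratic inequality and minimizing over $R$ gives

$$e(\hat\lambda)+\Delta(\hat\lambda)^{1/2}\le C\rho(\mu)\,r.$$

With (33), this proves the first and third inequalities in (30).

For $u<0$, both $\psi'(u)|u|$ and $1-\psi'(u)$ are at most $C\chi(u)$. Therefore

$$F(\hat x)-F^*\le F(\hat x)-L(\hat x,\hat\lambda)=\max_ig_i-\sum_i\hat\lambda_ig_i\le C\mu r,$$

$$\|\hat\lambda-\lambda\|_1=2\sum_{u_i<0}\lambda_i(1-\psi'(u_i))\le Cr.$$

The first of these bounds and (33) complete (30).

Along the iteration, $\Delta(\lambda^s)$ is finite for $s\ge1$ and decays geometrically. By (33) so does $r$. The last two bounds then give the R-linear convergence. ∎

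The three orders in the table cannot be improved. Take $n=1$, $f_1(x)=x^2/2$ and $f_2(x)=x^2/2+x$, so that $\Lambda^*=\{(1,0)\}$. Write $\lambda=(1-w,w)$ and $\hat\lambda=(1-qw,qw)$. Then

$$q=\frac{e(\hat\lambda)}{e(\lambda)},\qquad g_2-g_1=\hat x=-qw.$$

Since $\hat\lambda\in S_2$, the numbers $g_1,g_2$ cannot both be negative, so $g_1\ge0$. Hence $\mu wu_2=g_2\ge-qw$, and

$$q=\psi'(u_2)\ge\psi'(-q/\mu).$$

For small $\mu$ this forces $q$ to be at least a positive constant times $\mu\ln(1/\mu)$, $\mu^{2/3}$ and $\mu^{1/2}$, respectively.

## 7. CONCLUDING REMARKS

The three standard assumptions play different roles in convex discrete minimax. The rank condition can be dropped. The second order condition serves to control the primal point and to give the Euclidean estimate (2). Strict complementarity decides whether a single fixed parameter gives a linear rate, and vector scaling removes the need for it.

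The necessity of strict complementarity was proved for $\psi\in\Psi_0$, and for other $\psi\in\Psi$ only under (4) and for small $\mu$. With a single parameter, convergence of the unaveraged primal sequence was proved only under (4), or under strict complementarity with a unique primal solution.

All results concern exact minimization of (8). We have not treated nonconvex $f_i$, inexact steps or, for nonexponential $\psi$, the variant that normalizes the multipliers instead of shifting the functions.
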